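# How narrow must the box be? Sharp limits for the convexity of generalized augmented Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumaier proved that a Kuhn-Tucker point is a global minimizer on any box on which a generalized augmented Lagrangian, formed with an arbitrary $C^1$ penalty function, is convex. We determine how large such a box can be in terms of the smallest eigenvalue $\mu\in(0,1]$ of the reduced Hessian. We treat $C^3$ programs with bounded derivatives in which the constraint qualification and strict complementarity hold with fixed margins. The point is then optimal on a box whose radius is at least of order $\mu$. But if the other eigenvalues and one curvature coefficient of the constraints stay away from zero, the largest radius reached by any penalty is asymptotic to an explicit multiple of $\mu^2$ as $\mu\to0$, and the best quadratic penalty asymptotically reaches half of it. Without these two assumptions, the largest possible gain over quadratic penalties has exact order $\mu^{-3/2}$.

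**Keywords:** global optimization, optimality condition, augmented Lagrangian, nonquadratic penalty, exclusion region

**MSC Classification:** primary 90C30, secondary 90C26

Let $\hat x=0$ be a Kuhn-Tucker point of the program

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\in X=[u,v],\quad F(x)=0,\end{array}\tag{1}$$

where $X\subset\mathbb R^n$ is a compact box with $u<v$, and $f:X\to\mathbb R$ and $F:X\to\mathbb R^r$ are of class $C^3$. Let $\hat z$ be its multiplier, and put $A=F'(0)$ and $\hat y=\nabla f(0)-A^T\hat z$.

A *penalty* is any $C^1$ function $\psi:\mathbb R^r\to\mathbb R$ with $\psi(0)=0$ and $\nabla\psi(0)=0$. It is *quadratic* if $\psi(s)=\frac12s^TQs$ with $Q$ positive semidefinite. For $0<t\le1$, the *generalized augmented Lagrangian* of the box $tX$ is

$$L_t(x)=f(x)-\hat z^TF(x)+\psi(F(x))+\tfrac12\|D_tx\|^2,\qquad D_t^2=\operatorname{Diag}\Big(\frac{2|\hat y_k|}{t(v_k-u_k)}\Big).\tag{2}$$

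NEUMAIER [8, Theorem 1.2] showed that $0$ is a global minimizer on $tX$ whenever $L_t$ is convex there. (His function $\varphi$ is $\hat z^Ts-\psi(s)$.) He also showed that a quadratic penalty achieves this at a strong local minimizer if $t$ is small enough. We ask how small $t$ has to be, and how much the freedom in $\psi$ is worth.

Let $t_{\rm gen}$ be the supremum of all $t\le1$ such that some penalty makes $L_t$ convex on $tX$. Let $t_{\rm quad}$ be the same supremum for quadratic penalties, and let $t_{\rm opt}$ be the supremum of all $t\le1$ such that $0$ is a global minimizer on $tX$. A penalty that works for $t$ also works for all smaller values, and

$$t_{\rm quad}\le t_{\rm gen}\le t_{\rm opt}.$$

Local convexity of augmented Lagrangians is classical; see BERTSEKAS [3], who also treats nonquadratic penalties, and ROCKAFELLAR [9], who characterizes when it occurs. We know of no earlier upper bound for the region of convexity that holds for all penalties. The size of a certified box matters because of the cluster effect in branch and bound (KANNAN & BARTON [6]), and SCHICHL, MARKÓT & NEUMAIER [10] construct such boxes by a different method. AHMADI & HALL [1] proved that convexity over a box is NP-hard to recognize. Our obstruction is of another kind, since beyond $t_{\rm gen}$ no function of the form (2) is convex.

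Norms are Euclidean norms and the associated operator norms. We put $J=\{k\mid\hat y_k\ne0\}$ and $K=\{k\mid \hat y_k=0\}$, and write $A_{\bullet K}$ for the columns of $A$ indexed by $K$. A vector $d$ is called *free* if $d_J=0$.

Section 1 fixes the class of programs and gives the elementary bounds. Section 2 proves an inequality that every convexifying penalty must obey. From it, Section 3 derives the main result, Theorem 3.1, which gives the asymptotic values of $t_{\rm gen}$ and $t_{\rm quad}$ near a simple degeneracy with nonzero curvature coefficient. Section 4 gives the sharp relation between these two radii in the whole class.

## 1 Regular programs

Fix $\Lambda\ge1$. We call (1) *$\Lambda$-regular* if

- on $X$, the vector $x$ and the derivatives of $f$ and $F$ of orders 1 to 3 have norm at most $\Lambda$;
- $|K|>r$, and $A_{\bullet K}$ has $r$ singular values that are at least $1/\Lambda$;
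- $|\hat y_k|\ge1/\Lambda$ for $k\in J$, while $u_k\le-1/\Lambda$ and $v_k\ge1/\Lambda$ for $k\in K$.

All programs below are $\Lambda$-regular. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $\Lambda$.

Let the columns of $Z$ be an orthonormal basis of the free vectors in the kernel of $A$. Let $Y$ be the pseudoinverse of $A_{\bullet K}$, extended by zero rows indexed by $J$. Then $AY=I$ and $Y^TZ=0$. With $G$ the Hessian of $f-\hat z^TF$ at $0$, define

$$H=Z^TGZ,\qquad B=Y^TGZ,\qquad \Gamma(\xi)=F''(0)[Z\xi,Z\xi]\in\mathbb R^r .$$

The norms of $\hat z,Y,G,H$ and $B$ are $O(1)$. We denote the smallest eigenvalue of the reduced Hessian $H$ by $\mu$. Except in Corollary 3.3, we assume $0<\mu\le1$.

The function $L_t$ is convex exactly when its gradient is monotone. The following estimate will serve both to prove and to disprove this.

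**1.1. Lemma.** *There are constants $c$ and $C_0\ge1$ with the following property. Let $t\le c$ and $x,\tilde x\in tX$, and suppose that $p=\nabla\psi(F(x))$ and $\tilde p=\nabla\psi(F(\tilde x))$ have norm at most $1$. Put*

$$d=\tilde x-x,\qquad \xi=Z^Td,\qquad \sigma=F(\tilde x)-F(x),\qquad \bar p=(p+\tilde p)/2,$$

$$\begin{aligned}E&=\xi^TH\xi+\bar p^T\Gamma(\xi)+2\sigma^TB\xi+(\tilde p-p)^T\sigma,\\ R&=(t+\|\bar p\|^2)\|\xi\|^2+\|\sigma\|^2 .\end{aligned}\tag{3}$$

*Then $\Delta=(\nabla L_t(\tilde x)-\nabla L_t(x))^Td$ satisfies $\Delta\ge E-C_0R$. If $d$ is free, then also $\Delta\le E+C_0R$.*

**Proof.** By Taylor's theorem, up to errors $O(t\|d\|^2)$,

$$F'(\tilde x)d=\sigma+\tfrac12F''(0)[d,d],\qquad F'(x)d=\sigma-\tfrac12F''(0)[d,d].$$

With $q(d)=d^TGd+\bar p^TF''(0)[d,d]$, this gives

$$\Delta=q(d)+(\tilde p-p)^T\sigma+\|D_td\|^2+O(t\|d\|^2).$$

The matrix $ZZ^T+YA$ fixes all free vectors, and $Ad=\sigma+O(t\|d\|)$. Hence

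$$d=Z\xi+Y\sigma+O(t\|d\|+\|d_J\|).$$

For small $t$ it follows that $\|d\|=O(\|\xi\|+\|\sigma\|+\|d_J\|)$ and

$$\Delta=E+\|D_td\|^2+O\big(\|\bar p\|\|\xi\|\|\sigma\|+\|\sigma\|^2+t\|d\|^2+\|d_J\|\|d\|\big).$$

If $d$ is free, then $D_td=0$ and the error is $O(R)$. In general $\|d_J\|^2\le\Lambda^2t\|D_td\|^2$. So the last error term contributes at most $\frac12\|D_td\|^2+O(t\|d\|^2)$, and $t\|d\|^2=O(R+t^2\|D_td\|^2)$. For small $t$ the total error is therefore at most $\|D_td\|^2+C_0R$. $\square$

**1.2. Proposition.** *We have*

$$t_{\rm quad}\ge\frac{c\,\mu^2}{\mu+\|B\|^2}.\tag{4}$$

*In particular, $t_{\rm quad}$ is at least of order $\mu^2$.*

**Proof.** Take $\psi(s)=\frac\beta2\|s\|^2$ with $\beta=C_0+2\|B\|^2/\mu$, and let $t=c'\mu/\beta$. On $tX$ we have $\|p\|=O(c'\mu)$. For a small constant $c'$,

$$E-C_0R\ge\frac\mu2\|\xi\|^2-2\|B\|\|\xi\|\|\sigma\|+\frac{2\|B\|^2}{\mu}\|\sigma\|^2\ge0.\qquad\square$$

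The matrix $B$ can be removed by letting the multiplier depend on $x$, an idea due to FLETCHER [5]. This changes the objective off the feasible set, so it is not covered by (2).

**1.3. Proposition.** *If $f$ is replaced by $\tilde f(x)=f(x)-F(x)^TBZ^Tx$, the resulting equivalent program has $t_{\rm quad}\ge c\mu$. Hence the original program has $t_{\rm opt}\ge c\mu$.*

**Proof.** The new program is regular with a constant depending only on $\Lambda$, and it has the same $\hat z$ and $\hat y$. The matrix $G$ becomes $G-A^TBZ^T-ZB^TA$. Thus $H$ is unchanged and $B$ becomes zero. Now apply (4). $\square$

## 2 An obstruction for all penalties

The mechanism can be seen in the example

$$f(x)=\tfrac\mu2x_1^2+x_1x_2,\qquad F(x)=x_2+\tfrac12x_1^2,\qquad X=[-1,1]^2.\tag{5}$$

On the feasible set $f=\frac12x_1^2(\mu-x_1)$, so $t_{\rm opt}=\mu$. If $\psi$ is $C^2$ and $m=\mu+\psi'$, the Hessian of $L_t$ at $(0,s)$ is

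$$\begin{pmatrix}m(s)&1\\1&m'(s)\end{pmatrix}.$$

Convexity forces $mm'\ge1$, and integration over $[-t,0]$ gives $t\le\mu^2/2$.

With several constraints this argument breaks down. The gradient of $\psi$ may be large in directions that $m$ does not measure, and it then changes the off-diagonal entries of the Hessian. We therefore replace the segment by a curve, adapted to $\psi$, along which the whole gradient stays small. The curve comes from the parametrization of monotone maps introduced by MINTY [7], and it needs no second derivatives of $\psi$.

For $a\in\mathbb R^r$, let

$$\gamma(a)=\min\{\gamma\ge0\mid -a\in\gamma AX\}.$$

This is the value of a linear program. Regularity gives $\Lambda^{-2}\|a\|\le\gamma(a)\le\Lambda^2\|a\|$.

**2.1. Theorem.** (Necessary condition for convexity)
*For each $\varepsilon\in(0,1]$ there is a $\delta>0$, depending only on $\Lambda$ and $\varepsilon$, such that the following holds. Let $t\le\delta\mu$, and suppose that $L_t$ is convex on $tX$ for some penalty $\psi$. For finitely many vectors $\xi_i$ with $\sum\|\xi_i\|^2=1$, put*

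$$a=\sum\Gamma(\xi_i),\qquad h=\sum\xi_i^TH\xi_i,\qquad \kappa=\Big(\sum(a^TB\xi_i)^2\Big)^{1/2}.$$

*Then*

$$2t\kappa^2\le(\gamma(a)+\varepsilon)h^2.\tag{6}$$

*If $\psi$ is quadratic, the factor $2$ may be replaced by $4$.*

**Proof.** Write $\gamma=\gamma(a)$. The numbers $\gamma,\kappa,h$ are $O(1)$, and $h\ge\mu$. Both claims are trivial unless $4t\kappa^2>\varepsilon h^2$. So we may assume that

$$\kappa>0,\qquad h^2=O(t/\varepsilon).\tag{7}$$

We choose a small $\eta>0$ depending on $\Lambda$ and $\varepsilon$, and then a small $\delta$ depending also on $\eta$. Put

$$T=\frac{t}{\gamma+\varepsilon/2}\le\frac{2t}{\varepsilon},\qquad \beta=\eta h.$$

We may assume that $\beta C_0\le\frac14$ and $T\le\eta h$.

*Step 1: values of $F$.* Call $s$ *attainable* if $s=F(x)$ for some $x\in tX$ whose components in $K$ lie strictly between their bounds. We claim that, for a constant $c_1$,

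$$0\le\tau\le T,\quad\|s+\tau a\|\le c_1\varepsilon t\quad\Longrightarrow\quad s\text{ is attainable}.\tag{8}$$

Choose $w\in\gamma X$ with $Aw=-a$. Then $\tau w\in\gamma TX$ and $t-\gamma T\ge c\varepsilon t$. The box $X$ contains all free vectors of norm at most $1/\Lambda$. For suitable $c_1$ and all $\|q\|\le4c_1\varepsilon t$, the point $\tau w+Yq$ therefore lies in $tX$, with its components in $K$ strictly between their bounds.

The map $q\mapsto F(\tau w+Yq)$ has derivative $I+O(t)$. So its image contains the ball of radius $2c_1\varepsilon t$ around $F(\tau w)=-\tau a+O(t^2)$. For small $\delta$ this proves (8).

*Step 2: a local inequality.* Let $s_0=F(x_0)$ be attainable, with $x_0$ as in the definition and $\|\nabla\psi(s_0)\|<1$. On free vectors, the map $d\mapsto(Z^Td,F(x_0+d))$ is a local diffeomorphism at $0$.

Hence all $s,\tilde s$ near $s_0$ and all small $\xi$ arise in Lemma 1.1 from points $x,\tilde x\in tX$ with $F(x)=s$, $F(\tilde x)=\tilde s$ and free difference. Convexity gives

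$$E+C_0R\ge0\tag{9}$$

for all such $s,\tilde s,\xi$.

The case $\xi=0$ reads $(\tilde p-p)^T\sigma\ge-C_0\|\sigma\|^2$. Thus the continuous map $s\mapsto s+\beta\nabla\psi(s)$ is strongly monotone near $s_0$, with constant $\frac12$. It is therefore a local homeomorphism at $s_0$, and its local inverse has Lipschitz constant $2$.

*Step 3: the curve.* Consider a continuous curve $s(\tau)$, $0\le\tau\le\tau_1\le T$, with $s(0)=0$, such that $p(\tau)=\nabla\psi(s(\tau))$ satisfies

$$s+\beta p=-\tau a,\qquad\|p\|^2\le5T/\eta.\tag{10}$$

By (7), $\|s+\tau a\|^2\le5\eta h^2T=O(\eta t^2/\varepsilon^2)$. For small $\eta$, (8) shows that all points of the curve are attainable. Since $\|p\|^2\le10\delta\mu/(\varepsilon\eta)$, a small $\delta$ ensures that

$$\|p\|<1,\qquad C_0(t+\|p\|^2)\le\eta h.$$

So Step 2 applies along the curve. In particular $s$ has Lipschitz constant $2\|a\|$, and $p$ is Lipschitz by (10).

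Let $\tau$ be an interior point of differentiability, and let $\lambda_i\in\mathbb R$. Apply (9) to $s(\tau)$, $s(\tau+e\lambda_i)$ and $e\xi_i$, divide by $e^2$, and let $e\to0$. This yields

$$\xi_i^TH\xi_i+p^T\Gamma(\xi_i)+\eta h\|\xi_i\|^2+2\lambda_i\dot s^TB\xi_i+\lambda_i^2(\dot p^T\dot s+C_0\|\dot s\|^2)\ge0.$$

We take $\lambda_i=\lambda\,a^TB\xi_i/\kappa$, so that $\sum\lambda_i^2=\lambda^2$, and sum over $i$. With

$$m=(1+\eta)h+a^Tp,\qquad b=\kappa^{-1}\sum(a^TB\xi_i)B\xi_i,$$

we have $a^Tb=\kappa$, $\|b\|\le\|B\|$, and

$$m+2\lambda b^T\dot s+\lambda^2(\dot p^T\dot s+C_0\|\dot s\|^2)\ge0\qquad\text{for all }\lambda\in\mathbb R.\tag{11}$$

Now $\dot s=-a-\beta\dot p$ and $\beta C_0\le\frac14$. So the coefficient of $\lambda^2$ is at most $V-\frac\beta2\|\dot p\|^2$, where $V=2C_0\|a\|^2-\dot m$. Hence (11) implies

$$m\ge0,\qquad V\ge\tfrac\beta2\|\dot p\|^2,\qquad(\kappa+\beta b^T\dot p)^2\le m\big(V-\tfrac\beta2\|\dot p\|^2\big).\tag{12}$$

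By the Cauchy-Schwarz inequality,

$$\kappa\le\sqrt{m\big(V-\tfrac\beta2\|\dot p\|^2\big)}+\beta\|b\|\|\dot p\|\le\sqrt{(m+2\beta\|b\|^2)V}.$$

Therefore the Lipschitz function

$$M(\tau)=m(\tau)+2\beta\|b\|^2+2C_0\|a\|^2(T-\tau)$$

is nonnegative and satisfies

$$\dot M=-V,\qquad\kappa^2\le MV\qquad\text{almost everywhere}.\tag{13}$$

Moreover, $M(0)=(1+O(\eta))h\le2h$.

*Step 4: continuation.* From $p(0)=0$, (12) and (13) we get

$$\|p(\tau)\|^2\le\tau\int_0^\tau\|\dot p\|^2\le\frac{2T}{\beta}M(0)\le\frac{4T}{\eta}.$$

This is strictly better than the bound in (10). By Step 2, a curve satisfying (10) can therefore be extended whenever $\tau_1<T$, starting from the trivial curve with $\tau_1=0$. The extension is unique by local injectivity, and the uniform Lipschitz bound provides limits at endpoints. Thus the curve exists on all of $[0,T]$.

Integration of (13) gives $2\kappa^2T\le M(0)^2$, that is,

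$$2t\kappa^2\le(\gamma+\varepsilon/2)(1+O(\eta))h^2.$$

For small $\eta$ this proves (6).

If $\psi$ is quadratic, then $s$ and $p$ are linear in $\tau$, so $V$ is constant. In this case (13), with $\tau\to T$, gives

$$\kappa^2T\le(M(0)-VT)\,VT\le\tfrac14M(0)^2.\qquad\square$$

## 3 The exact radius near a simple degeneracy

When only one eigenvalue of $H$ is small and the associated number $\kappa$ stays away from zero, both bounds of Theorem 2.1 are asymptotically attained.

**3.1. Theorem.** (Largest box of convexity)
*Let $\xi_0$ be a unit eigenvector of $H$ for $\mu$, and put*

$$a=\Gamma(\xi_0),\qquad b=B\xi_0,\qquad\kappa=a^Tb.$$

*Suppose that $|\kappa|$ and all other eigenvalues of $H$ are at least $1/\Lambda$. Then, as $\mu\to0$,*

$$t_{\rm gen}=\Big(\frac12+o(1)\Big)\frac{\gamma(a)}{\kappa^2}\,\mu^2,\qquad t_{\rm quad}=\Big(\frac14+o(1)\Big)\frac{\gamma(a)}{\kappa^2}\,\mu^2,\tag{14}$$

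*uniformly over all such $\Lambda$-regular programs.*

**Proof.** Since $|\kappa|\ge1/\Lambda$, the numbers $\|a\|$, $\|b\|$ and $\gamma=\gamma(a)$ lie between two positive constants. Theorem 2.1, applied to the single vector $\xi_0$, gives

$$\min(t_{\rm gen},\delta\mu)\le\frac{(\gamma+\varepsilon)\mu^2}{2\kappa^2}.$$

For small $\mu$ the right side is less than $\delta\mu$, so it bounds $t_{\rm gen}$. The same argument applies to $t_{\rm quad}$. This proves the upper bounds.

For the lower bounds, note that $-a/\gamma$ is a boundary point of $AX$, and that $AX$ contains the ball of radius $\Lambda^{-2}$ around $0$. A supporting hyperplane gives a vector $\nu$ with

$$\nu^Ta=1,\qquad\nu^Ts\ge-1/\gamma\quad(s\in AX),\qquad\|\nu\|=O(1).$$

Fix $\varepsilon\in(0,\frac12)$. In the rest of the proof, constants may also depend on $\varepsilon$. For $j\in\{2,4\}$, put

$$\mu_1=(1-\varepsilon)\mu,\qquad\kappa_1^2=(1+\varepsilon)\kappa^2,\qquad t=(1-\varepsilon)\frac{\gamma\mu_1^2}{j\kappa_1^2}.$$

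For small $\mu$ and $x\in tX$, the number $\nu^TF(x)=\nu^TAx+O(t^2)$ lies in the interval

$$\mathcal I=\Big(-\frac{\mu_1^2}{j\kappa_1^2},\;C\mu^2\Big).$$

With $w_+=\max(w,0)$, define

$$\rho(\tau)=\sqrt{(\mu_1^2+2\kappa_1^2\tau)_+}\quad(j=2),\qquad\rho(\tau)=\mu_1+\frac{2\kappa_1^2}{\mu_1}\tau\quad(j=4).$$

In both cases $\rho(0)=\mu_1$, and on $\mathcal I$ we have

$$0<\rho\le C\mu,\qquad\rho\rho'\ge\kappa_1^2.\tag{15}$$

We use the penalty

$$\psi(s)=\int_0^{\nu^Ts}(\rho(\tau)-\mu_1)\,d\tau+\frac\beta2\|s-(\nu^Ts)a\|^2,\qquad\beta=\frac{4\|b\|^2}{\varepsilon\mu},\tag{16}$$

which is quadratic for $j=4$. On $F(tX)$ it satisfies

$$\|\nabla\psi(s)\|=O(\mu),\qquad a^T\nabla\psi(s)=\rho(\nu^Ts)-\mu_1.$$

In the notation of Lemma 1.1, write $\xi=\zeta\xi_0+\xi_\perp$ with $\xi_\perp\perp\xi_0$, and $\sigma=\omega a+\sigma_*$ with $\omega=\nu^T\sigma$. Let $\bar\rho$ be the mean of the values of $\rho$ at $\nu^TF(x)$ and $\nu^TF(\tilde x)$. Then $\mu+a^T\bar p=\varepsilon\mu+\bar\rho$. Integrating $(\rho^2)'\ge2\kappa_1^2$ between these two arguments gives

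$$(\tilde p-p)^T\sigma\ge\frac{\kappa_1^2\omega^2}{\bar\rho}+\beta\|\sigma_*\|^2.$$

Put $N=\mu\zeta^2+\|\xi_\perp\|^2+\|\sigma\|^2/\mu$. Each of the quantities

$$R,\qquad\sigma^TB\xi_\perp,\qquad\bar p^T(\Gamma(\xi)-\zeta^2a)$$

is $O(\sqrt\mu\,N)$. Up to an error of this size, $E-C_0R$ is therefore at least

$$\begin{aligned}&(\varepsilon\mu+\bar\rho)\zeta^2+2\kappa\zeta\omega+\frac{\kappa_1^2\omega^2}{\bar\rho}+2\zeta b^T\sigma_*+\beta\|\sigma_*\|^2+\frac{\|\xi_\perp\|^2}{\Lambda}\\&\qquad\ge\frac{\varepsilon\mu}2\zeta^2+\frac{\varepsilon\kappa^2\omega^2}{\bar\rho}+\frac\beta2\|\sigma_*\|^2+\frac{\|\xi_\perp\|^2}{\Lambda}\;\ge\;cN,\end{aligned}$$

where the last step uses (15). For small $\mu$, Lemma 1.1 shows that $L_t$ is convex on $tX$. Since $\varepsilon$ was arbitrary, (14) follows. $\square$

**3.2. Remarks.** (i) Under the hypotheses of Theorem 3.1, Proposition 1.3 gives $t_{\rm opt}/t_{\rm gen}\ge c/\mu$. No choice of penalty and no refinement of the convexity test can avoid this loss. For (5), the three radii are

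$$t_{\rm quad}\sim\mu^2/4,\qquad t_{\rm gen}\sim\mu^2/2,\qquad t_{\rm opt}=\mu.$$

The modified objective of Proposition 1.3 reaches order $\mu$, and (5) shows that no optimality test can guarantee more.

(ii) The coefficient $\kappa$ vanishes for linear constraints. Thus (14) describes an effect of constraint curvature.

(iii) The nondiagonal matrices $D$ allowed in [8, Remark 1.3] annihilate all free vectors. The proof of Theorem 2.1 uses only free differences, so the upper bounds hold for these matrices too.

(iv) A different shape of the box does not help if $z=Z\xi_0$ is oblique to the axes. Suppose that $J=\emptyset$ and $|z_k|\ge1/\Lambda$ for all $k$. A subbox of $X$ containing $\pm\lambda z$ then contains $\lambda\Lambda^{-2}X$. Under the hypotheses of Theorem 3.1, convexity on this subbox forces $\lambda=O(\mu^2)$.

Theorem 3.1 also measures the nonconvexity that remains at a degenerate point.

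**3.3. Corollary.** *Suppose that the hypotheses of Theorem 3.1 hold with $\mu=0$. Let $\alpha(t)$ be the infimum of all $\alpha>0$ such that $L_t(x)+\frac\alpha2\|x\|^2$ is convex on $tX$ for some penalty. Then*

$$\alpha(t)=(1+o(1))\,|\kappa|\sqrt{2t/\gamma(a)}\qquad(t\to0).$$

*With the objective $\tilde f$ of Proposition 1.3, one has $\alpha(t)=O(t)$ instead.*

**Proof.** For $\alpha\le1$, adding $\frac\alpha2\|x\|^2$ to $f$ gives a $2\Lambda$-regular program with reduced Hessian $H+\alpha I$. The data $\hat z,\hat y,\Gamma$ are unchanged, and so is $B$, because $Y^TZ=0$. The radius $t_{\rm gen}$ of this program is nondecreasing in $\alpha$ and asymptotic to $\gamma(a)\alpha^2/(2\kappa^2)$. Inverting this relation gives the first claim. The second follows in the same way from Proposition 1.3. $\square$

The $\alpha$BB underestimator [2] with a uniform shift $\alpha$ has a maximal error of order $\alpha t^2$ on $tX$. It is applied to augmented Lagrangians in BIRGIN, FLOUDAS & MARTÍNEZ [4]. At a point as in Corollary 3.3, the best order it can reach on the functions (2) is therefore $t^{5/2}$, against $O(t^3)$ with the modified objective.

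## 4 The largest gain over quadratic penalties

In Theorem 3.1, general penalties gain a factor that tends to $2$. We now drop the assumptions on $\kappa$ and on the other eigenvalues. The gain can then be much larger, but Theorem 2.1 still controls it.

**4.1. Theorem.** (Comparison of general and quadratic penalties)

*(i) Every $\Lambda$-regular program with $0<\mu\le1$ satisfies*

$$t_{\rm quad}\ge c\,\mu\sqrt{\min(t_{\rm gen},\mu)}.\tag{17}$$

*In particular, $t_{\rm gen}/t_{\rm quad}\le C\mu^{-3/2}$.*

*(ii) There is an absolute constant $\Lambda_0$ such that, whenever $0<\mu^2\le\theta\le\mu\le1$, some $\Lambda_0$-regular program with four variables, two constraints and $H=\mu I$ has*

$$t_{\rm gen}\ge\theta/4,\qquad t_{\rm quad}\le2\mu\sqrt\theta.$$

*For $\theta=\mu$, one penalty makes its Lagrangian (2) convex on all of $\mathbb R^4$, so that $t_{\rm gen}=1$ while $t_{\rm quad}\le2\mu^{3/2}$. Thus, for $\Lambda\ge\Lambda_0$, both bounds in (i) are sharp up to constants.*

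**Proof.** (i) Take $\delta\le\frac12$ from Theorem 2.1 with $\varepsilon=1$, and put $\theta=\delta\min(t_{\rm gen},\mu)$. Then $\theta>0$ by (4), and some penalty makes $L_\theta$ convex on $\theta X$. Write $\|\xi\|_H^2=\xi^TH\xi$. By homogeneity, (6) implies for all $\xi_1,\xi_2$ that

$$\theta\big((\Gamma(\xi_1)+\Gamma(\xi_2))^TB\xi_2\big)^2\le C\big(\|\xi_1\|_H^2+\|\xi_2\|_H^2\big)^2\big(\|\xi_1\|^2+\|\xi_2\|^2\big).$$

If both vectors have $H$-norm at most $1$, the right side is $O(1/\mu)$. The special case $\xi_1=0$ bounds $\Gamma(\xi_2)^TB\xi_2$. Subtracting this term and rescaling, we obtain

$$|\Gamma(\xi_1)^TB\xi_2|\le\frac{C}{\sqrt{\mu\theta}}\,\|\xi_1\|_H^2\,\|\xi_2\|_H\qquad\text{for all }\xi_1,\xi_2.\tag{18}$$

We use the quadratic penalty with

$$Q=2BH^{-1}B^T+C_0I,$$

and take $t=c'\mu\sqrt\theta$. In Lemma 1.1 we then have $\bar p=Q\bar s$ with $\|\bar s\|=O(t)$, and $\|H^{-1}B^T\bar s\|_H=O(t/\sqrt\mu)$. By (18),

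$$|\bar p^T\Gamma(\xi)|=O\Big(\frac{t}{\mu\sqrt\theta}+\frac t\mu\Big)\|\xi\|_H^2=O(c')\|\xi\|_H^2.$$

The vectors $p$ and $\tilde p$ have norm $O(t/\mu)=O(c'\sqrt\mu)$. Hence also $(t+\|\bar p\|^2)\|\xi\|^2=O(c')\|\xi\|_H^2$. For a small constant $c'$ we conclude that

$$E-C_0R\ge\tfrac12\|\xi\|_H^2+2\sigma^TB\xi+2\sigma^TBH^{-1}B^T\sigma=\tfrac12\|\xi+2H^{-1}B^T\sigma\|_H^2\ge0.$$

This proves (17). The bound on the ratio follows because $t_{\rm gen}\le1$.

(ii) Put $e=\mu/(2\sqrt\theta)\le\frac12$ and $\varrho=\sqrt{x_1^2+x_2^2}$. On $X=[-1,1]^4$, let

$$\begin{aligned}f(x)&=\tfrac\mu2\varrho^2+x_1x_3+\tfrac14(\varrho^2-x_4)^2,\\ F_1(x)&=x_3+\tfrac e2(x_1^2-x_2^2),\qquad F_2(x)=x_4+\tfrac12\varrho^2.\end{aligned}$$

This program is regular with an absolute constant. It has $\hat z=0$, $\hat y=0$ and $H=\mu I$, so $L_t=L:=f+\psi\circ F$.

Suppose that a quadratic penalty makes $L$ convex on $tX$. The Hessian at $0$ in the variables $x_1,x_3$ shows that $Q_{11}\ge1/\mu$. The second diagonal entry of the Hessian at $(0,0,t,0)$ and the first one at $(0,0,-t,0)$ are

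$$\mu+tQ_{21}-etQ_{11}\qquad\text{and}\qquad\mu-tQ_{21}-etQ_{11}.$$

Their sum is nonnegative, so $t\le\mu^2/e=2\mu\sqrt\theta$.

Now consider the penalty

$$\psi(s)=\frac1\mu\big(s_1^2+w_1^2+w_2^2\big),\qquad w_1=(2es_2+s_1)_+,\quad w_2=(2es_2-s_1)_+.$$

Its gradient has components $p_1=\frac2\mu(s_1+w_1-w_2)$ and $p_2=\frac{4e}\mu(w_1+w_2)$. Since $w_1+w_2\ge2es_2+|s_1|$,

$$p_2-e|p_1|\ge\frac{2e}\mu\big(w_1+w_2-|s_1|\big)\ge\frac\mu\theta s_2.\tag{19}$$

The gradient of $L$ is locally Lipschitz, so it suffices to check the Hessian off the null set where $2eF_2=\pm F_1$. For a direction $d$, put $s=F(x)$, $\sigma=F'(x)d$ and $\ell=d_1^2+d_2^2$. The contributions to $d^TL''(x)d$ are bounded from below as follows.

- The term $\frac\mu2\varrho^2$ contributes $\mu\ell$.
- The term $x_1x_3$ contributes $2d_1d_3\ge2d_1\sigma_1-2e\varrho\ell$.
- The last term of $f$ contributes at least $(\varrho^2-x_4)\ell=(\frac32\varrho^2-s_2)\ell$.
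- By (19), the term $\psi\circ F$ contributes at least $\frac\mu\theta s_2\ell+\frac2\mu\sigma_1^2$.

Since $2d_1\sigma_1+\frac2\mu\sigma_1^2\ge-\frac\mu2\ell$, we obtain

$$d^TL''(x)d\ge\Big[\frac\mu2+\frac32\varrho^2-2e\varrho+\Big(\frac\mu\theta-1\Big)s_2\Big]\ell.$$

On $tX$ we have $s_2\ge-t$ and $2e\varrho\le2t$. So the bracket is at least $\frac\mu2-2\mu t/\theta$, which is nonnegative for $t\le\theta/4$.

If $\theta=\mu$, the term with $s_2$ vanishes and $e^2=\mu/4$. The bracket is then at least $\frac\mu2-\frac23e^2=\frac\mu3$ on all of $\mathbb R^4$. $\square$
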